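# Ising Model Selection Using ℓ₁-Regularized Regression: A Large Deviation Analysis of the Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact sample complexity of $\ell_1$-regularized linear regression ($\ell_1$-LinR) for Ising model selection on random regular graphs with $N$ vertices in the paramagnetic phase. The results are rigorous and allow uniform or random coupling signs. At fixed regularization they also cover $\ell_1$-regularized logistic regression and interaction screening. One neighborhood is recovered from $M=c\log N$ samples when $c$ exceeds the reciprocal of an explicit Cramér rate, and the transition has a Gaussian profile. This threshold is always strictly below the replica prediction of Meng, Obuchi and Kabashima. Recovering all neighborhoods has a second threshold, at least twice as large. Below it we find the exponent of the number of errors. Above it errors occur only on short cycles, and we compute the limiting probability of success. For $\ell_1$-LinR with vanishing regularization, both thresholds have closed forms.

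## 1 Introduction

Ising model selection asks for the graph of a binary pairwise Markov random field on $N$ variables, given $M$ independent samples. A standard approach regresses each spin on the others with an $\ell_1$ penalty. Under suitable conditions, logistic regression ($\ell_1$-LogR) [3] and interaction screening (IS) [4, 5] succeed with $M=O(\log N)$, and this order is necessary [6].

Meng, Obuchi and Kabashima [1] studied the misspecified linear estimator $\ell_1$-LinR on random $d$-regular graphs with coupling strength $K_0$. Write $\theta=\tanh K_0$ and let $0<\lambda<\theta$ be the regularization parameter. Their main result, derived by the non-rigorous replica method, is that the graph is consistently recovered when

$$M>c_{\rm rep}\log N,\qquad c_{\rm rep}=\frac{2(1-\theta^2+d\lambda^2)}{\lambda^2\,(1+(d-1)\theta^2)}.\tag{1}$$

They present the constant as sharp, and let $\lambda\uparrow\theta$ to obtain the lower bound $M>2\log N/\theta^2$. In this paper we find the true thresholds.

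### 1.1 Contributions

First, we obtain the exact threshold $c_{\rm node}$ for one neighborhood, together with the success probability inside the critical window (Theorem 1). We always have $c_{\rm node}<c_{\rm rep}$, so (1) is sufficient for one neighborhood but is never sharp at fixed $\lambda$. The correct lower bound over $\lambda$ is $\log N/(K_0\tanh K_0-\log\cosh K_0)$.

Second, we obtain the exact threshold $c_{\rm graph}$ for the whole graph, the number of errors below it, and the limiting success probability above it (Theorem 2). Condition (1) does not suffice for the whole graph. For the parameters simulated in [1], $c_{\rm rep}\approx19.4$ while $c_{\rm graph}>400$.

Third, for $\ell_1$-LinR with $\lambda\to0$, we show that the replica constant becomes exact for one neighborhood. The whole graph then needs more samples by a factor of exactly $\max\{2,(1+\theta)/(1-\theta)\}$ (Theorem 3).

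### 1.2 Related works

The closest rigorous result is the follow-up [2] by the authors of [1]. For ferromagnetic couplings, $(d-1)\theta<1$ and sufficiently small $\lambda$, it gives consistency of $\ell_1$-LinR when

$$M\ge\max\Big\{Ld^3,\ \frac{64(1+\theta)^2}{(1-\theta)^2\lambda^2}\Big\}\log N,$$

with an unspecified constant $L$. That bound is explicit in $d$ but has no matching converse. We keep $d$ fixed and prove matching bounds for all $\lambda\in(0,\theta)$. The guarantees in [3, 4, 5] also leave the constant open, and [7] shows that $\ell_1$-LogR can fail at low temperature. We know of no earlier exact constant for these estimators on this model.

Several of our tools come from earlier work. The optimality test in Lemma 1 is the primal-dual witness of Wainwright [8], who used it to find sharp Lasso thresholds for Gaussian designs. The population solution on a tree appears in [1, 2]. Large deviation exponents for structure learning were computed for tree models in [9], and a similar gap between almost full and exact recovery occurs in the Gaussian sequence model [10]. Our treatment of random signs adapts the loop expansion of Aizenman, Lebowitz and Ruelle [11]; see [12] for the high-temperature phase of a diluted model. The tail estimate in Lemma 4 is the tilting argument of [13].

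## 2 Background and Problem Setup

### 2.1 Ising model

Fix $d\ge3$ and $K_0>0$. Let $G$ be a uniformly random simple $d$-regular graph on $\{0,\dots,N-1\}$, where $N\to\infty$ with $dN$ even. The samples $s^{1},\dots,s^{M}\in\{\pm1\}^N$ are drawn independently from

$$P_G(s)\propto\exp\Big(K_0\sum_{(i,j)\in G}\sigma_{ij}s_is_j\Big).$$

All results hold in both of the following paramagnetic settings.

- **(F)** All $\sigma_{ij}=1$, and $(d-1)\theta<1$. This is the setting of [2].
- **(R)** The $\sigma_{ij}$ are independent uniform signs, and $(d-1)\theta^2<1$. This is the model simulated in [1], under the condition stated there.

The abbreviation w.h.p. means with probability tending to one. We write $\Psi_v$ for the set of neighbors of $v$.

### 2.2 Neighborhood-based ℓ₁-regularized regression

Let $\ell:\mathbb R\to[0,\infty)$ be twice continuously differentiable, with $\ell''>0$ and $\ell'(0)=-1$. At the vertex $v$ the estimator minimizes

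$$\frac1M\sum_{\mu=1}^M\ell\Big(s_v^\mu\sum_{k\ne v}J_ks_k^\mu\Big)+\lambda\|J\|_1,\qquad 0<\lambda<\theta.\tag{2}$$

The losses $\frac12(1-x)^2$, $\log(1+e^{-2x})$ and $e^{-x}$ give $\ell_1$-LinR, $\ell_1$-LogR and IS.

**Definition 1.** The vertex $v$ is *recovered* if (2) has a unique minimizer, with support $\Psi_v$ and signs $\sigma_{vj}$. It is *wrong* if no minimizer has support $\Psi_v$. The number of vertices that are not recovered is $N_{\rm err}$.

Our positive results give recovered vertices and our negative results give wrong ones. They therefore do not depend on how ties are broken or on whether signs are required. Since $d$ is fixed, the criterion of [1], that precision and recall tend to one, amounts to finding the right support w.h.p.

## 3 Large Deviation Analysis

### 3.1 Problem formulation

Fix $v$ and label its neighbors $1,\dots,d$. Put $\xi_j=\sigma_{vj}s_vs_j$ for a neighbor $j$, and $\eta_k=s_vs_k$ for a non-neighbor $k\neq v$. Let $\hat\nu_v$ be the empirical law of $\xi\in\{\pm1\}^d$. On a tree, $\xi$ has the law $p$ with independent coordinates of mean $\theta$. For a law $\nu$ on $\{\pm1\}^d$, let $D(\nu)$ be its Kullback–Leibler divergence from $p$, and set

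$$\mathcal L_\nu(J)=\mathbb E_\nu\,\ell(J\cdot\xi)+\lambda\|J\|_1,\qquad J\in\mathbb R^d.$$

Up to the signs $\sigma_{vj}$, restricting (2) to $\Psi_v$ gives $\mathcal L_{\hat\nu_v}$. Since $\ell$ is strictly convex, $\Gamma(\nu)=-\mathbb E_\nu[\ell'(J\cdot\xi)\xi]$ is the same for all minimizers $J$. Define

$$\mathcal G=\{\nu:\text{all minimizers of }\mathcal L_\nu\text{ lie in }(0,\infty)^d\},\qquad \mathcal B=\{\nu:|\Gamma_j(\nu)|<\lambda\text{ for some }j\}.$$

**Lemma 1.**

(a) The sets $\mathcal G,\mathcal B$ are open and disjoint, and $p\in\mathcal G$. On $\mathcal G$ the minimizer $J(\nu)$ is unique and continuous. The residual $\rho_\nu(\xi)=-\ell'(J(\nu)\cdot\xi)$ satisfies $\mathbb E_\nu[\rho_\nu\xi_j]=\lambda<\mathbb E_\nu|\rho_\nu|$ for all $j$.

(b) If $\hat\nu_v\in\mathcal B$, then $v$ is wrong. If $\hat\nu_v\in\mathcal G$, put $T_{vk}=\frac1M\sum_\mu\rho_{\hat\nu_v}(\xi^\mu)\eta_k^\mu$. Then $v$ is recovered if $|T_{vk}|<\lambda$ for all non-neighbors $k$, and wrong if $|T_{vk}|>\lambda$ for one of them.

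(c) $\inf_{\nu\in\mathcal B}D(\nu)=\min_{\nu\notin\mathcal G}D(\nu)$.

### 3.2 Computation of the rate functions

For $\nu\in\mathcal G$ and $-1<a\le1$, define

$$\Lambda_a(\nu)=\sup_{t\ge0}\Big\{t\lambda-\mathbb E_\nu\log\big[\cosh(t\rho_\nu)+a\,\xi_1\sinh(t\rho_\nu)\big]\Big\}.\tag{3}$$

This is the cost per sample of a false positive at a vertex $k$ with $\mathbb E[\eta_k\mid\xi]=a\xi_1$. Distant vertices have $a=0$, and second neighbors have $|a|=\theta$.

**Lemma 2.** For $|a|<1$, the supremum in (3) is attained at a unique $t>0$. This $t$ and $\Lambda_a(\nu)$ are positive and continuous on $\mathcal G$. Moreover, $\Lambda_a(\nu)$ is nonincreasing in $a$.

The estimator can miss a neighbor, select a nearby vertex, or select a distant one. The corresponding rates are

$$I_{\rm miss}=\min_{\nu\notin\mathcal G}D(\nu),\qquad I_{\rm near}=\inf_{\nu\in\mathcal G}\big[D(\nu)+\Lambda_\theta(\nu)\big],\qquad I_{\rm far}=\inf_{\nu\in\mathcal G}\max\Big\{D(\nu),\frac{D(\nu)+\Lambda_0(\nu)}2\Big\}.$$

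They are positive by Lemmas 1 and 2, because $D$ vanishes only at $p$. We set

$$c_{\rm node}=\frac1{\Lambda_0(p)},\qquad c_{\rm graph}=\frac1{\min\{I_{\rm miss},I_{\rm near},I_{\rm far}\}},$$

$$\gamma(c)=\min\Big\{cI_{\rm miss},\ cI_{\rm near},\ \inf_{\nu\in\mathcal G}\big[cD(\nu)+(c\Lambda_0(\nu)-1)_+\big]\Big\}.$$

It follows from the definitions that $\gamma(c)<1$ exactly when $c<c_{\rm graph}$. Taking $\nu=p$ in $I_{\rm far}$ gives $c_{\rm graph}\ge2c_{\rm node}$.

### 3.3 High-dimensional asymptotic result

In this subsection $\lambda\in(0,\theta)$ is fixed and $M/\log N\to c\in(0,\infty]$.

Write $J(p)=\bar J\mathbf 1$, $X=\sum_j\xi_j$ and $\rho=\rho_p$, and let $t$ attain $\Lambda_0(p)$. Put

$$\psi=b\rho X-\log\cosh(t\rho),\qquad b=t\,\frac{\mathbb E_p[\ell''(\bar JX)X\tanh(t\rho)]}{\mathbb E_p[\ell''(\bar JX)X^2]},\qquad \varsigma^2=\operatorname{Var}_p\psi .$$

**Theorem 1 (one neighborhood).** Vertex $0$ is w.h.p. recovered if $c>c_{\rm node}$, and w.h.p. wrong if $c<c_{\rm node}$. If

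$$M/c_{\rm node}=\log N+(y+o(1))\sqrt M,$$

then the probabilities that it is recovered and that it is wrong tend to $\Phi(y/\varsigma)$ and $1-\Phi(y/\varsigma)$, where $\Phi$ is the standard normal distribution function. For $\ell_1$-LinR, $\varsigma>0$. If $\varsigma=0$ for another loss, the statement holds for $y\ne0$ with $y/\varsigma=\pm\infty$.

For the whole graph, short cycles matter. A cycle has *class* $(n,\tau)$ if it has length $n$ and the product of its signs is $\tau$. If this cycle is the only one and passes through $v$ and its neighbors $1,2$, then $\xi$ has the law

$$p_{n,\tau}(\xi)=p(\xi)\,\frac{1+\tau\theta^{n-2}\xi_1\xi_2}{1+\tau\theta^n}.$$

We call the class

- *good* if $p_{n,\tau}\in\mathcal G$ and $c\Lambda_0(p_{n,\tau})>1$;
- *bad* if $p_{n,\tau}\in\mathcal B$, or if $p_{n,\tau}\in\mathcal G$ and $c\Lambda_0(p_{n,\tau})<1$;
- *borderline* otherwise.

In (F), put $\mu_{n,+}=(d-1)^n/(2n)$ and $\mu_{n,-}=0$. In (R), put $\mu_{n,\pm}=(d-1)^n/(4n)$.

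**Theorem 2 (whole graph).**

(a) If $c<c_{\rm graph}$, then $\log N_{\rm err}/\log N\to1-\gamma(c)>0$ in probability. The same holds for the number of wrong vertices.

(b) If $c>c_{\rm graph}$, then all but finitely many classes are good. W.h.p. every vertex on a bad cycle is wrong, and every vertex on no bad or borderline cycle is recovered. Hence $N_{\rm err}$ is bounded in probability and $\liminf\mathbb P(N_{\rm err}=0)>0$. If no class is borderline, then

$$\mathbb P(N_{\rm err}=0)\to\exp\Big(-\sum_{(n,\tau)\text{ bad}}\mu_{n,\tau}\Big).$$

For a general loss, the replica prediction [1, Appendix D] is $c_{\rm rep}=2\Delta/\lambda^2$ with $\Delta=\mathbb E_p\rho^2$. This reduces to (1) for $\ell_1$-LinR. Let

$$\phi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),$$

so that $\phi(\theta)=K_0\tanh K_0-\log\cosh K_0>\theta^2/2$.

**Corollary 1.**

(a) For every loss, $1/\phi(\theta)<c_{\rm node}<c_{\rm rep}$.

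(b) As $\lambda\uparrow\theta$, we have $c_{\rm node}\to1/\phi(\theta)$ and $c_{\rm graph}\to\infty$.

(c) For $\ell_1$-LinR with $\theta\le1/2$, which includes all of (F), $c_{\rm graph}\ge c_{\rm rep}/\log2>c_{\rm rep}$.

(d) For $\ell_1$-LinR, put

$$\lambda_{n,+}=\theta\,\frac{1-\theta^n}{1+\theta^n},\qquad\lambda_{n,-}=\frac{\theta-\theta^{n-1}}{1+(d-3)\theta^n}.$$

The class $(n,\tau)$ is bad if $\lambda>\lambda_{n,\tau}$. It is good if $\lambda<\lambda_{n,\tau}$ and $c\ge2/\lambda^2$.

In particular, when $\lambda_{3,+}<\lambda<\theta$, no sample size makes $\ell_1$-LinR recover every neighborhood w.h.p.

### 3.4 Result for vanishing regularization

The usual choice $\lambda\asymp\sqrt{\log N/M}$ tends to zero when $M\gg\log N$. Let $\Delta_0=(1-\theta^2)/(1+(d-1)\theta^2)$.

**Theorem 3.** Consider $\ell_1$-LinR with $\lambda\to0$ and $M=N^{o(1)}$. Suppose that $M\lambda^2/(2\Delta_0\log N)\to\kappa\in(0,\infty)$.

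(a) Vertex $0$ is w.h.p. recovered if $\kappa>1$, and w.h.p. wrong if $\kappa<1$.

(b) Let $\kappa^*=\max\{2,\frac{1+\theta}{1-\theta}\}$. W.h.p. all vertices are recovered if $\kappa>\kappa^*$, and w.h.p. some vertex is wrong if $\kappa<\kappa^*$.

In this regime the sufficient constant $64(1+\theta)^2/(1-\theta)^2$ of [2] is thus replaced by the exact constant $2\Delta_0\kappa^*$.

## 4 Discussions

The derivation in [1] gives $T_{vk}$ a Gaussian tail. At fixed $\lambda$, however, $|T_{vk}|>\lambda$ is a large deviation for a sum of $M$ bounded terms, and its rate involves $\log\cosh x$ in place of $x^2/2$. The two rates agree to leading order as $\lambda\to0$. This explains both Corollary 1(a) and Theorem 3(a).

That derivation also concerns a single spin. Among $N$ spins, some have an atypical law $\hat\nu_v$, some have a second neighbor that mimics a true neighbor, and a few lie on short cycles. In Theorem 3, distant vertices set the threshold when $\theta<1/3$, and second neighbors set it when $\theta>1/3$. At fixed $\lambda$, the limit $\lambda\uparrow\theta$ is optimal for one neighborhood but makes the threshold for the whole graph diverge.

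## 5 Numerical example

We evaluate the formulas for $\ell_1$-LinR at the parameters of [1]: setting (R), $d=3$, $K_0=0.4$ and $\lambda=0.3$. We ran no simulations.

For one neighborhood, $c_{\rm node}\approx19.05$ and $c_{\rm rep}\approx19.41$. The small difference is consistent with the agreement reported in [1].

For the whole graph, the product law with means $(0.316,\theta,\theta)$ lies in $\mathcal B$ and has $D<0.0024$. Hence $c_{\rm graph}>400$. Also $\lambda_{3,-}\approx0.236$, $\lambda_{4,-}\approx0.325$ and $\lambda_{3,+}\approx0.340$, so only frustrated triangles are bad above the threshold. For every $c>c_{\rm graph}$, the success probability tends to $e^{-2/3}\approx0.51$.

## 6 Conclusion

We have replaced the replica estimate of the sample complexity by two exact thresholds, one for a neighborhood and one for the graph. The results assume fixed degree, couplings of equal magnitude and the paramagnetic phase. We have not treated borderline cycle classes, post-thresholding, or rules that combine the estimates at the two ends of an edge.

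## References

[1] X. Meng, T. Obuchi, Y. Kabashima. Ising model selection using $\ell_1$-regularized linear regression: a statistical mechanics analysis. NeurIPS, 2021. arXiv:2102.03988.

[2] X. Meng, T. Obuchi, Y. Kabashima. On model selection consistency of Lasso for high-dimensional Ising models. AISTATS, 2023. arXiv:2110.08500.

[3] P. Ravikumar, M. Wainwright, J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. Ann. Statist., 2010.

[4] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. NeurIPS, 2016.

[5] A. Lokhov, M. Vuffray, S. Misra, M. Chertkov. Optimal structure and parameter learning of Ising models. Sci. Adv., 2018.

[6] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. IEEE Trans. Inf. Theory, 2012.

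[7] J. Bento, A. Montanari. Which graphical models are difficult to learn? NeurIPS, 2009.

[8] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory, 2009.

[9] V. Tan, A. Anandkumar, L. Tong, A. Willsky. A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. IEEE Trans. Inf. Theory, 2011.

[10] C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov. Variable selection with Hamming loss. Ann. Statist., 2018.

[11] M. Aizenman, J. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. Comm. Math. Phys., 1987.

[12] F. Guerra, F. Toninelli. The high temperature region of the Viana–Bray diluted spin glass model. J. Stat. Phys., 2004.

[13] R. Bahadur, R. Ranga Rao. On deviations of the sample mean. Ann. Math. Statist., 1960.

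[14] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. European J. Combin., 1980.

[15] N. Wormald. The asymptotic distribution of short cycles in random regular graphs. J. Combin. Theory B, 1981.

[16] A. Dembo, O. Zeitouni. Large Deviations Techniques and Applications. Springer, 1998.

## Appendix A. The reduced problem

Throughout the appendices, $C$ and $\varepsilon$ are positive constants that do not depend on $N$ and may change from line to line.

**Proof of Lemma 1.** (a) Minimizers satisfy $\|J\|_1\le\ell(0)/\lambda$, and any limit of minimizers for $\nu_i\to\nu$ is a minimizer for $\nu$. Hence $\Gamma$ is continuous and $\mathcal G,\mathcal B$ are open. Optimality gives $\Gamma=\lambda\mathbf 1$ on $\mathcal G$, so the two sets are disjoint.

Suppose $\nu\in\mathcal G$ has two minimizers. They have the same fitted values on the support of $\nu$, and so the same coordinate sum. The line through them remains optimal until it reaches the boundary of the orthant, which contradicts $\nu\in\mathcal G$. This gives uniqueness, and continuity follows.

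The function $\mathcal L_p$ is strictly convex and symmetric, so its minimizer is $\bar J\mathbf 1$. The right derivative of $x\mapsto\mathcal L_p(x\mathbf 1)$ at $0$ is $d(\lambda-\theta)<0$. Thus $\bar J>0$.

Suppose $\mathbb E_\nu|\rho_\nu|=\lambda$ for some $\nu\in\mathcal G$. Then $\rho_\nu(\xi)\xi_j\ge0$ for all $j$ and all $\xi$ in the support. Some such $\xi$ has $\rho_\nu(\xi)\ne0$, so $\xi=\operatorname{sign}(\rho_\nu(\xi))\mathbf 1$. Since $\rho_\nu(-\mathbf 1)>1$, we must have $\xi=\mathbf 1$ and $\rho_\nu(\mathbf 1)>0$. But $\rho_\nu$ is smallest at $\mathbf 1$, so it is positive everywhere and $\nu=\delta_{\mathbf 1}$. For this law the minimizer is not unique, a contradiction.

(b) A minimizer of (2) supported in $\Psi_v$ minimizes $\mathcal L_{\hat\nu_v}$. If $\hat\nu_v\in\mathcal B$, it must therefore vanish at a neighbor. If $\hat\nu_v\in\mathcal G$, it must be $J(\hat\nu_v)$ extended by zeros. This vector is optimal for (2) exactly when all $|T_{vk}|\le\lambda$. All minimizers of (2) share the same loss gradient, so strict inequalities force all of them to vanish outside $\Psi_v$.

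(c) Let $\nu^*$ minimize $D$ outside $\mathcal G$. The segment $[p,\nu^*)$ has smaller $D$, so it lies in $\mathcal G$. Thus $\mathcal L_{\nu^*}$ has a nonnegative minimizer. It also has a minimizer with a nonpositive coordinate, so by convexity it has a minimizer $J$ with some $J_j=0$.

Let $\nu'$ be the image of $\nu^*$ under flipping $\xi_j$. Passing to $(1-u)\nu^*+u\nu'$, with $0<u<1$, multiplies component $j$ of the loss gradient at $J$ by $1-2u$ and preserves the others. So $J$ remains optimal and the new law lies in $\mathcal B$. Let $u\to0$. ∎

**Proof of Lemma 2.** For $|a|<1$, the expression in braces in (3) is strictly concave in $t$ and jointly continuous in $(t,\nu)$. It vanishes at $t=0$ with slope $(1-a)\lambda>0$, and its slope tends to $\lambda-\mathbb E_\nu|\rho_\nu|<0$. This proves the first two assertions.

The same expression is convex in $a$, and at $a=1$ it equals $t\lambda-t\,\mathbb E_\nu[\rho_\nu\xi_1]=0$. So $a\mapsto\Lambda_a(\nu)$ is convex, nonnegative and zero at $a=1$. It is therefore nonincreasing. ∎

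## Appendix B. Local approximation of the Ising model

Let $m$ satisfy $\log N\le m=N^{o(1)}$. Put $r=\lceil2\log m/\log(1/\theta)\rceil$ and $q=2d+4$. Let $B_v$ be the ball of radius $2r+2$ around $v$, which has at most $m^C$ vertices. Call $v$ *tree-like* if $B_v$ induces a tree.

For a vertex set $W$, let $H_n(W)$ be the spanning subgraph formed by all cycles of length at most $n$ and all paths of length at most $n$ with both ends in $W$. The *local model* for $W$ is the Ising model on $H_r(W)$.

**Lemma 3.** W.h.p. the following hold for all $W$ with $|W|\le q$.

(a) Cycles of length at most $r$ are pairwise disjoint, and each component of $H_r(W)$ has at most one cycle.

(b) Uniformly in $W$ and $x$, $P_G(s_W=x)=(1+O(m^{-2}))\,P_{H_r(W)}(s_W=x)$.

(c) Vertex $0$ is tree-like, and at most $m^C$ vertices are not.

**Proof.** *Step 1: subgraph counts.* The configuration model is simple with probability bounded below [14], so we may bound expectations there. The expected number of $n$-cycles in that model is

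$$\frac{(d(d-1))^n}{2n}\prod_{i=0}^{n-1}\frac{N-i}{dN-2i-1}\le C(d-1)^n.\tag{4}$$

A vertex that is not tree-like lies within distance $2r+2$ of a cycle of length at most $4r+5$. So (4), Markov's inequality and vertex symmetry give (c).

Consider a connected graph with $e\le\log^2N$ edges, $n$ vertices and cycle rank $g=e-n+1$. Its expected number of copies is at most

$$CN^nd^n(d-1)^{2e-n}(dN-2e)^{-e}\le C(d-1)^eN^{1-g}.$$

If it has at most $k$ leaves, then a spanning tree has at most $k+2g$ leaves. Build this tree by attaching paths, each specified by a starting point and a length, and then add $g$ edges. This shows that there are at most $(e+1)^{2k+6g}$ such graphs up to isomorphism.

Fix $x<1/(d-1)$ and $y\ge1$. Let $\Sigma_k$ be the sum of $x^{e}y^{g}$ over connected subgraphs of $G$ with $1\le e\le\log^2N$ and at most $k$ leaves. Since $y(e+1)^6/N\to0$, the two counts give

$$\mathbb E\Sigma_q=O(N),\qquad\mathbb E\Sigma_0=O(1).\tag{5}$$

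The second bound uses that a leafless graph has $g\ge1$.

Apply the same counts with $g=2$ and $k=0$. They show that w.h.p. every connected subgraph with at most $R_0=\log N/(2\log d)$ edges has at most one cycle. Put $R=\lfloor R_0/(30q)\rfloor$, so that $r\le R$ for large $N$. Then cycles of length at most $R$ are pairwise disjoint.

A component of $H_R(W)$ that avoids $W$ is therefore a cycle or a single vertex. A component that meets $W$ is covered by $q$ balls of radius $2R$, so its diameter is at most $q(4R+1)$. If it had two cycles, a breadth-first tree and two further edges would yield a connected subgraph with two cycles and at most $4q(4R+1)+2\le R_0$ edges. So each component of $H_R(W)$ has at most one cycle. Since $H_r(W)\subseteq H_R(W)$, this proves (a).

*Step 2: expansion.* For an edge set $F$, let $\partial F$ be its set of odd-degree vertices, and let $w(F)=\prod_{e\in F}\theta\sigma_e$. The high-temperature expansion on a subgraph $H$ reads

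$$\Big\langle\prod_{i\in A}s_i\Big\rangle_H=\frac{Z_A(H)}{Z_\emptyset(H)},\qquad Z_A(H)=\sum_{F\subseteq H,\ \partial F=A}w(F).$$

Each $F$ is an edge-disjoint union of cycles and of paths that pair up $\partial F$. Thus $\partial F\subseteq W$ and $|F|\le n$ imply $F\subseteq H_n(W)$.

Fix $x<1/(d-1)$. The sum of $x^{\rm length}$ over paths from a given vertex is bounded. Hence w.h.p., for all $|A|\le q$,

$$\sum_{\partial F=A}x^{|F|}\le C\exp\Big(\sum_{\text{cycles }O}x^{|O|}\Big)\le C\log N,\tag{6}$$

where the last step uses (4) and Markov's inequality.

We claim that for some $\delta>0$, w.h.p.,

$$|Z_A(G)-Z_A(H_R(W))|\le N^{-\delta}\quad\text{for all }A\subseteq W,\ |W|\le q.\tag{7}$$

The difference is a sum of $w(F)$ over a family that does not depend on the signs, and whose members satisfy $\partial F=A$ and $|F|>R$. In (F), choose $\theta<x<1/(d-1)$. By (6), the sum is at most $C(\theta/x)^R\log N$, which proves (7).

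*Step 3: proof of (7) in (R).* Choose $\beta\in(0,1)$ with $x=\theta^{2(1-\beta)}<1/(d-1)$. Condition on $G$ and average over the signs. The $w(F)$ are orthogonal. By (6), the terms with $|F|>L\log N$ have a sum with second moment at most $C\theta^{2\beta L\log N}\log N$. This is at most $N^{-q-3}$ for a large constant $L$. By Chebyshev's inequality, these sums are w.h.p. at most $1/N$ for all $O(N^q)$ pairs $(A,W)$.

Let $Y$ be the sum of the remaining terms, and let $h$ be a positive integer. Then $\mathbb E_\sigma Y^{2h}$ is the sum of $\theta^{\sum_i|F_i|}$ over tuples $(F_1,\dots,F_{2h})$ that cover every edge an even number of times. Let $H$ be the union of such a tuple. Its leaves lie in $A$, and $|H|\le hL\log N$.

We have $\sum_i|F_i|\ge\max\{2|H|,2hR\}$, so the weight of the tuple is at most $x^{|H|}\theta^{2h\beta R}$. If $H$ has total cycle rank $g$, it arises from at most $4^{hg}$ tuples. At most $q$ components of $H$ have leaves. Using (5) with $y=4^h$, we obtain, w.h.p. over $G$,

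$$\mathbb E_\sigma Y^{2h}\le\theta^{2h\beta R}(1+\Sigma_q)^qe^{\Sigma_0}\le\theta^{2h\beta R}N^{2q+1}.$$

Choose $\delta>0$, independent of $h$, with $\theta^{\beta R}\le N^{-2\delta}$. Then $\mathbb P_\sigma(|Y|>N^{-\delta})\le N^{2q+1-2h\delta}$. For a large fixed $h$, a union bound over $(A,W)$ gives (7), after decreasing $\delta$.

*Step 4: conclusion.* We have $Z_\emptyset(H_R(\emptyset))=\prod_{|O|\le R}(1+w(O))$, the product being over cycles. In (F) this is at least $1$. In (R) its logarithm is at least $\sum w(O)-C\sum w(O)^2$. The first sum is bounded in $L^2$ and the second in $L^1$, by orthogonality and (4). So (7) gives $Z_\emptyset(G)\ge1/\log N$ w.h.p. in both settings. By (7) again, correlations of subsets of $W$ in $G$ and in $H_R(W)$ differ by $O(N^{-\delta}\log N)$.

In $H_R(W)$, such a correlation factorizes over at most $q$ components. In each factor, the numerator and denominator have at most two terms, and the denominator is at least $1-\theta^3$. Passing to $H_r(W)$ removes only terms with $|F|>r$. This changes the correlation by $O(\theta^r)=O(m^{-2})$.

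Fourier inversion gives (b) with an additive error. The error is also multiplicative, because each configuration of $s_W$ has probability at least $((1-\tanh dK_0)/2)^q$. ∎

## Appendix C. Error probabilities

We take $m=\log N$ for Theorems 1 and 2, and $m=M$ for Theorem 3. Fix a graph and signs satisfying Lemma 3.

For events involving the $M$ samples of $s_W$, probabilities and conditional probabilities in the true and local models differ by at most a factor $\omega=\exp(CM/m^2)$. We always have $\omega=e^{o(M)}$, and $\omega\to1$ when $M=O(m)$.

### C.1 Properties of the local model

**(L1)** Suppose $W$ is a union of pieces, each within distance two of a center, and the balls $B_{v_i}$ around the centers are disjoint. Then the pieces are independent. Indeed, the paths of $H_r(W)$ stay within distance $r+2$ of a center, and the short cycles that meet them stay in its ball.

Similarly, for $W=\{v,k\}\cup\Psi_v$, the component of $v$ lies in $B_v$. So $\eta_k$ is uniform and independent of $\xi$ when $k\notin B_v$.

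**(L2)** For $W=\{v\}\cup\Psi_v$, denote the local law of $\xi$ by $p_v$. If $v$ lies on no cycle of $H_r(W)$, its edges are bridges and $p_v=p$. This is the case for tree-like $v$. Otherwise $p_v=p_{n,\tau}$ up to relabeling, where $(n,\tau)$ is the class of that cycle.

**(L3)** For any $v$, any non-neighbor $k$ and $W=\{v,k\}\cup\Psi_v$,

$$\mathbb E[\eta_k\mid\xi]=\sum_ja_j\xi_j,\qquad\sum_j|a_j|\le\tanh(dK_0).$$

To see this, delete $v$. By Lemma 3(a), the component of $k$ then contains at most two neighbors of $v$. The conditional mean of $s_k$ given $s_v$ and $s_{\Psi_v}$ is an odd function of these spins, hence linear. Its largest absolute value is $\sum_j|a_j|$, and any conditional mean of $s_k$ is at most $\tanh(dK_0)$ in absolute value.

If $v$ is tree-like, at most one $a_j$ is nonzero, and $|a_j|\le\theta$. Equality holds when $k$ is at distance two.

### C.2 Tail estimates

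A *type* is a possible empirical law of $M$ samples. Call a family of types in $\mathcal G$ *tame* if $\max|\rho_\nu|$, $1/\mathbb E_\nu\rho_\nu^2$ and the maximizers in (3) for $a\in\{0,\theta\}$ are bounded on it, uniformly in $N$. For fixed $\lambda$, the types in any compact subset of $\mathcal G$ are tame, by Lemmas 1 and 2.

**Lemma 4.** Fix $\xi^1,\dots,\xi^M$ of type $\nu\in\mathcal G$. Let $\eta^\mu$ be independent signs with means $a\xi_1^\mu$, where $|a|<1$, and put $T=\frac1M\sum_\mu\rho_\nu(\xi^\mu)\eta^\mu$. Then

$$\mathbb P(|T|\ge\lambda)\le2e^{-M\Lambda_{|a|}(\nu)}.$$

On a tame family, for $a\in\{0,\theta\}$ and large $M$,

$$\mathbb P(T>\lambda)\ge\varepsilon M^{-1/2}e^{-M\Lambda_a(\nu)}.$$

**Proof.** Chernoff's inequality bounds the two tails by $e^{-M\Lambda_{a}}$ and $e^{-M\Lambda_{-a}}$. Monotonicity in Lemma 2 gives the first claim.

For the second, let $Q$ be the law tilted by $e^{tMT}$, with $t$ the maximizer in (3). Then $\mathbb E_QT=\lambda$ and

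$$d\mathbb P/dQ=\exp\big(-M\Lambda_a(\nu)-tM(T-\lambda)\big).$$

Under $Q$, $MT$ is a sum of independent bounded terms with total variance of order $M$. The Berry–Esseen theorem gives $Q(0<M(T-\lambda)\le C)\ge\varepsilon M^{-1/2}$ for a large constant $C$. ∎

### C.3 One vertex

**Proposition 1.** Let $v$ be any vertex. Condition on $\xi^1,\dots,\xi^M$, with type $\nu$ in a tame family. The following hold uniformly.

(a) The probability that $v$ is not recovered is at most $\omega\big(m^Ce^{-\varepsilon\lambda^2M}+2Ne^{-M\Lambda_0(\nu)}\big)$.

(b) If $M=O(m)$ and $Ne^{-M\Lambda_0(\nu)}\ge m^{C}$ for a sufficiently large $C$, then $v$ is w.h.p. wrong.

**Proof.** (a) We use Lemma 1(b). For $k\notin B_v$, apply (L1) and Lemma 4. For $k\in B_v$, (L3) shows that $T_{vk}$ has local conditional mean $\lambda\sum_ja_j$, of absolute value at most $\lambda\tanh(dK_0)$. Apply Hoeffding's inequality and sum over $k$.

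(b) Greedily choose at least $N/m^{O(1)}$ vertices $k$ whose balls are disjoint from each other and from $B_v$. Let $Y$ count those with $T_{vk}>\lambda$. By Lemma 4, $\mathbb EY\to\infty$. By (L1), the events are pairwise conditionally independent in the local model. Since $\omega\to1$, we get $\mathbb EY^2\le(1+o(1))((\mathbb EY)^2+\mathbb EY)$. Hence $Y>0$ w.h.p. ∎

### C.4 Many vertices

Let $P(\nu)$ be the probability that $M$ samples from $p$ have type $\nu$. There are at most $(M+1)^{2^d}$ types, and [16, Section 2.1]

$$(M+1)^{-2^d}e^{-MD(\nu)}\le P(\nu)\le e^{-MD(\nu)}.\tag{8}$$

Put $e_N(\nu)=P(\nu)$ for $\nu\notin\mathcal G$. For $\nu\in\mathcal G$, put

$$e_N(\nu)=P(\nu)\max\big\{e^{-M\Lambda_\theta(\nu)},\ \min(1,Ne^{-M\Lambda_0(\nu)})\big\}.$$

**Proposition 2.**

(a) The expected number of tree-like vertices that are not recovered is at most $\omega^2m^CN\sum_\nu e_N(\nu)$.

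(b) Suppose $M=O(m)$. Let $\nu=\nu_N$ be types in $\mathcal B$ or in a tame family, with $Ne_N(\nu)\ge N^{\zeta-o(1)}$ for some $\zeta>0$. Then w.h.p. at least $N^{\zeta-o(1)}$ vertices are wrong.

**Proof.** (a) For tree-like $v$, we have $\mathbb P(\hat\nu_v=\nu)\le\omega P(\nu)$. Given $\nu\in\mathcal G$, apply Lemma 4 with (L1) for $k\notin B_v$, and with (L3) for $k\in B_v$. In the latter case $\Lambda_{|a|}\ge\Lambda_\theta$, and relabeling the neighbors preserves $P(\nu)$. Sum over $k$, $\nu$ and $v$.

(b) Greedily choose disjoint sets $V_1,V_2$, each of $N^{1-o(1)}$ tree-like vertices, with all their balls disjoint.

If $\nu\in\mathcal B$, count the $v\in V_1$ with $\hat\nu_v=\nu$. If $\nu\in\mathcal G$ and the first term attains the maximum in $e_N$, count the $v\in V_1$ with $\hat\nu_v=\nu$ and $|T_{vk}|>\lambda$. Here $k\neq v$ is a fixed vertex adjacent to neighbor $1$ of $v$. In both cases the events have probability at least $e_N(\nu)N^{-o(1)}$, by (L3) and Lemma 4. They are pairwise independent in the local model, so Chebyshev's inequality gives the claim.

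In the remaining case, let $\pi=\mathbb P(T>\lambda)$ in Lemma 4 with $a=0$. Choose $V_3\subseteq V_2$ of size $\min\{|V_2|,\lceil1/(m\pi)\rceil\}$. Let $Y_v$ count the $k\in V_3$ with $\hat\nu_v=\nu$ and $T_{vk}>\lambda$. Put

$$Y=\sum_{v\in V_1}Y_v,\qquad Y'=\sum_{v\in V_1}Y_v(Y_v-1).$$

Then $\mathbb EY=(1+o(1))|V_1||V_3|P(\nu)\pi\ge N^{\zeta-o(1)}$. Since $(|V_3|-1)\pi\le1/m$, we also have $\mathbb EY'=o(\mathbb EY)$.

The events for $(v,k)$ and $(v',k')$ with $v\ne v'$ are independent in the local model. This holds even when $k=k'$, because $s_v$ and $s_{v'}$ are uniform signs, independent of each other, of $s_k$ and of both vectors $\xi$. Hence

$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+\mathbb EY+\mathbb EY',$$

and $Y/\mathbb EY\to1$ in probability. At least $Y-Y'$ vertices are wrong, which proves the claim. ∎

## Appendix D. Details of the high-dimensional asymptotic result

**Proof of Theorem 1.** Vertex $0$ is tree-like, so $\hat\nu_0\to p$ in probability. Proposition 1 and the continuity of $\Lambda_0$ settle the cases $c\ne c_{\rm node}$.

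The equations $\mathbb E_\nu[\rho_\nu\xi]=\lambda\mathbf 1$ and the implicit function theorem show that $J(\nu)$ is continuously differentiable near $p$. Its derivative in a direction $\dot\nu$ is $S^{-1}\mathbb E_{\dot\nu}[\rho\xi]$, where $S=\mathbb E_p[\ell''(\bar JX)\xi\xi^{\mathsf T}]$. By symmetry, $\mathbf 1$ is an eigenvector of $S$ with eigenvalue $\mathbb E_p[\ell''(\bar JX)X^2]/d$. The envelope theorem applied to (3) now shows that $\Lambda_0$ is differentiable at $p$, with derivative $\mathbb E_{\dot\nu}\psi$.

In the critical window $\omega\to1$, so the central limit theorem gives

$$\frac{M\Lambda_0(\hat\nu_0)-\log N}{\sqrt M}\Rightarrow\mathcal N(y,\varsigma^2).$$

Since $\sqrt M\gg\log m$, Proposition 1 yields the stated limits.

For $\ell_1$-LinR, $\rho=1-\bar JX$, so $\psi$ is a quadratic in $\rho$ minus $\log\cosh(t\rho)$. The points $X=-d,-d+2,-d+4,-d+6$ give four equally spaced values of $\rho$ with positive midpoint. The third difference of $\log\cosh(t\rho)$ there is an integral of its third derivative against a symmetric unimodal spline centered at this midpoint. That derivative is odd and negative on $(0,\infty)$, so the difference is negative. Hence $\psi$ is not constant and $\varsigma>0$. ∎

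**Proof of Theorem 2.** (a) Both $D$ and $\Lambda_0$ are bounded; indeed $\Lambda_0\le\log 2$ because $\log\cosh x\ge|x|-\log 2$. So (8) gives $e_N(\nu)\le N^{-\gamma(c)+o(1)}$ uniformly in $\nu$. Proposition 2(a), Lemma 3(c) and Markov's inequality give $N_{\rm err}\le N^{1-\gamma(c)+o(1)}$ w.h.p.

For the lower bound, Lemma 1(c) lets us choose a law in $\mathcal B$ or $\mathcal G$ that attains the relevant term of $\gamma(c)$ to within any given $\varepsilon$. Approximate this law by types. Both sets are open and the rates are continuous, so (8) and Proposition 2(b) give at least $N^{1-\gamma(c)-\varepsilon-o(1)}$ wrong vertices.

(b) Put $I=1/c_{\rm graph}$, so that $MI\ge(1+\varepsilon)\log N$. We claim that $e_N(\nu)\le e^{-MI}$ for all types. This is immediate outside $\mathcal G$ and for the term containing $\Lambda_\theta$. For the other term, either $D(\nu)\ge I$, or $D(\nu)+\Lambda_0(\nu)\ge2I$. In the latter case the term is at most $Ne^{-2MI}\le e^{-MI}$. By Proposition 2(a), w.h.p. all tree-like vertices are recovered.

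The set $\mathcal U=\{\nu\in\mathcal G:c\Lambda_0(\nu)>1\}$ is open and invariant under relabeling. It contains $p$, because $c>c_{\rm node}$. Since $p_{n,\tau}\to p$, all but finitely many classes are good. The law $p$ and the laws of good classes, with their relabelings, form a compact subset of $\mathcal U$. Choose a compact neighborhood $\mathcal K\subset\mathcal U$ of this subset.

Let $v$ lie on no bad or borderline cycle. By (L2) and Hoeffding's inequality, $\hat\nu_v\in\mathcal K$ except with probability $Ce^{-\varepsilon M}$. By Proposition 1(a), $v$ is then recovered except with probability $N^{-\varepsilon}$. A union bound covers the at most $m^C$ such vertices that are not tree-like.

If $v$ lies on a bad cycle, then $\hat\nu_v\to p_{n,\tau}$ in probability, up to relabeling. Lemma 1(b) or Proposition 1(b) shows that $v$ is w.h.p. wrong. The number of such vertices is bounded in probability by (4).

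Finally, the numbers of cycles of finitely many fixed lengths $n\ge3$ converge jointly to independent Poisson variables with means $(d-1)^n/(2n)$ [14, 15]. These cycles are w.h.p. disjoint, so in (R) their signs are independent and uniform. The counts by class thus converge to independent Poisson variables with means $\mu_{n,\tau}$. This gives the remaining assertions. ∎

**Proof of Corollary 1.** (a) Take $t=\lambda/\Delta$ in (3) and use $\log\cosh x<x^2/2$ for $x\neq0$. This gives $\Lambda_0(p)>\lambda^2/(2\Delta)$, that is, $c_{\rm node}<c_{\rm rep}$.

The inequality $\log\cosh x\ge fx-\phi(f)$ for $|f|\le1$ shows that

$$\Lambda_0(p)\le\mathbb E_p\,\phi(f(\xi))\quad\text{whenever }|f|\le1\text{ and }\mathbb E_p[\rho f]=\lambda.\tag{9}$$

Since $\rho$ is strictly decreasing in $\xi_1$, we have $\lambda=\mathbb E_p[\rho\xi_1]<\theta\,\mathbb E_p\rho$. The constant $f=\lambda/\mathbb E_p\rho$ therefore gives $\Lambda_0(p)<\phi(\theta)$.

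(b) As $\lambda\uparrow\theta$, we have $\bar J\to0$ and $\rho\to1$. Taking $t=K_0$ in (3) gives $\liminf\Lambda_0(p)\ge\phi(\theta)$. The product law with all means equal to $\lambda$ has the minimizer $J=0$, so it lies outside $\mathcal G$. It tends to $p$, so $I_{\rm miss}\to0$.

(c) For the quadratic loss,

$$\bar J=\frac{\theta-\lambda}{1+(d-1)\theta^2},\qquad\Delta=\frac{1-\theta^2+d\lambda^2}{1+(d-1)\theta^2}.$$

Take $f=\lambda\rho/\Delta$ in (9). The condition $|f|\le1$ reads $\lambda(1+d\bar J)\le\Delta$, or equivalently

$$d\lambda(\theta+\theta^2-2\lambda)\le(1-\theta^2)(1-\lambda).$$

Since $d\theta^2<1+\theta^2$ and $\theta\le1/2$, the left side is at most $d\theta^2(1+\theta)^2/8\le45/128$. The right side is at least $3/8$, so the condition holds. As $\phi(f)\le f^2\log2$, we get $\Lambda_0(p)\le\lambda^2\log2/\Delta$. Now use $c_{\rm graph}\ge2/\Lambda_0(p)$.

(d) Under $p_{n,\tau}$, the coordinates $\xi_3,\dots,\xi_d$ are independent with mean $\theta$, and independent of $(\xi_1,\xi_2)$. Direct calculation gives

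$$\alpha:=\mathbb E\xi_1=\frac{\theta+\tau\theta^{n-1}}{1+\tau\theta^n},\qquad z:=\operatorname{Var}\xi_1+\operatorname{Cov}(\xi_1,\xi_2)=\frac{\alpha(1-\theta^2)(1-\tau\theta^n)}{\theta(1+\tau\theta^n)}.$$

Let $u\in(0,1]$ be the unique solution of

$$u+2\alpha\frac{(\alpha u-\lambda)_+}{z}+(d-2)\theta\,\frac{(\theta u-\lambda)_+}{1-\theta^2}=1.\tag{10}$$

Put $J_1=J_2=(\alpha u-\lambda)_+/z$, and $J_j=(\theta u-\lambda)_+/(1-\theta^2)$ for $j\ge3$. The residual $1-J\cdot\xi$ has mean $u$. The expectation of its product with $\xi_j$ is $\min(\alpha u,\lambda)$ for $j\le2$, and $\min(\theta u,\lambda)$ for $j\ge3$. So $J$ is the minimizer.

It follows that $p_{n,\tau}\in\mathcal G$ if $u\min(\alpha,\theta)>\lambda$, and $p_{n,\tau}\in\mathcal B$ if $u\min(\alpha,\theta)<\lambda$. The left side of (10) is increasing in $u$, and at $u=\lambda/\min(\alpha,\theta)$ it equals $\lambda/\lambda_{n,\tau}$. The two cases are therefore $\lambda<\lambda_{n,\tau}$ and $\lambda>\lambda_{n,\tau}$.

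Finally, for $\nu\in\mathcal G$ we have $\mathbb E_\nu\rho_\nu^2\le2\mathcal L_\nu(0)=1$. The argument in (a) gives $\Lambda_0(\nu)>\lambda^2/2$, so $c\Lambda_0(\nu)>1$ when $c\ge2/\lambda^2$. ∎

## Appendix E. Details of the result for vanishing regularization

**Proof of Theorem 3.** Here $m=M\gg\log N$ and $\omega\to1$. Let $\mathcal P$ be the compact set consisting of $p$ and all $p_{n,\tau}$, with their relabelings. These laws have full support.

At $\lambda=0$, the calculation leading to (10) shows that each law in $\mathcal P$ has strictly positive least-squares coefficients. Its mean squared residual equals its mean residual. This is $\Delta_0$ for $p$, and for $p_{n,\tau}$ it is

$$u\le\frac{1-\theta^2}{1+(d-3)\theta^2}\le1-\theta^2<2\Delta_0,\tag{11}$$

where the last step uses $(d-1)\theta^2<1$. Write $\Delta_v$ for the mean squared residual under $p_v$.

By Hoeffding's inequality there is a sequence $\varepsilon_N\to0$ such that, for every $v$, $\|\hat\nu_v-p_v\|\le\varepsilon_N$ except with probability $N^{-2}$. The same bound holds in the local model. By continuity and compactness, for large $N$ every type $\nu$ within $\varepsilon_N$ of $p_v$ lies in $\mathcal G$, has bounded residual, and satisfies $\mathbb E_\nu\rho_\nu^2=\Delta_v+o(1)$.

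For such a type, the concave function in (3) is

$$(1-a)\lambda t-\tfrac12(1-a^2)t^2\,\mathbb E_\nu\rho_\nu^2+O(t^3).$$

Its maximizer is $O(\lambda)$, so these types form a tame family. Moreover, uniformly for $a\in\{0,\theta\}$,

$$M\Lambda_a(\nu)=(1+o(1))\,\frac{1-a}{1+a}\,\frac{\Delta_0}{\Delta_v}\,\kappa\log N.\tag{12}$$

Since vertex $0$ is tree-like, part (a) follows from (12) and Proposition 1.

For (b), put

$$\gamma_0=\min\Big\{\frac{1-\theta}{1+\theta}\,\kappa,\ (\kappa-1)_+\Big\}.$$

Then $\gamma_0>1$ when $\kappa>\kappa^*$, and $\gamma_0<1$ when $\kappa<\kappa^*$. By (12), $e_N(\nu)=P(\nu)N^{-\gamma_0+o(1)}$ for types within $\varepsilon_N$ of $p$. The other types contribute at most $N^{-2}$ to $\sum_\nu e_N(\nu)$.

If $\kappa>\kappa^*$, Proposition 2(a) shows that w.h.p. all tree-like vertices are recovered. There are $N^{o(1)}$ other vertices. For each of them, (11) gives $\kappa\Delta_0/\Delta_v>\kappa/2>1$. By (12) and Proposition 1(a), each fails with probability at most $N^{-\varepsilon}$, so w.h.p. none fails.

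If $\kappa<\kappa^*$, take a type $\nu_N$ within $O(1/M)$ of $p$. By (8), $P(\nu_N)=N^{-o(1)}$. Proposition 2(b) then gives at least $N^{1-\gamma_0-o(1)}$ wrong vertices w.h.p. ∎
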